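\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\newcommand{\Cr}{\mathscr{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gu}{G_{\mathrm{uni}}}
\DeclareMathOperator{\E}{\mathsf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Value of a Critical Edge\\ in Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of a side information edge is defined as the factor by which the index coding capacity region shrinks when the edge is deleted. It is shown that, in every graph, the value is exactly $2$, $3/2$, or $4/3$ if the shortest unicycle (induced directed cycle) through the edge has length two, three, or four, respectively, and is at most $4/3$ otherwise. This gives a quantitative converse to the unicycle condition of Arbabjolfaei and Kim. A construction with unequal message rates shows that $4/3$ cannot be lowered, even for edges that lie in no unicycle. Deleting all such edges at once is shown to at most square the linear broadcast rate over any finite field, and this bound is asymptotically tight.
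\end{abstract}

\section{Introduction}

In index coding \cite{BK}, a server broadcasts to a finite set $V$ of receivers. Receiver $a$ wants a message $x_a \in \{0,1\}^{t_a}$ and already holds the messages $x(A_a) = (x_b, b \in A_a)$, where $A_a \subseteq V \setminus \{a\}$. The side information graph $G=(V,E)$ has an edge $b \to a$ for each $b \in A_a$. The remaining messages, indexed by
\[
B_a = V \setminus (A_a \cup \{a\}),
\]
interfere at receiver $a$.

For $t = (t_a, a \in V)$, a $(t,r)$ \emph{code} maps the messages to $r$ bits, from which every receiver recovers its own message without error using its side information. Codes need not be linear, and $t_a = 0$ is allowed. The \emph{capacity region} $\Cr(G)$ is the closure of the set of nonnegative tuples $R$ such that $R \le t/r$ for some $(t,r)$ code.

Let $G_e$ be $G$ with the edge $e$ deleted. Following Tahmasbi, Shahrasbi, and Gohari \cite{TSG}, who initiated the study of removable side information, we call $e$ \emph{critical} if $\Cr(G_e) \ne \Cr(G)$. They proved that bidirectional edges are critical and that edges on no directed cycle are not. Arbabjolfaei and Kim \cite{AK} extended the first statement to \emph{unicycles}, that is, to directed cycles that are vertex induced subgraphs. A bidirectional pair is a unicycle of length two.

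\begin{proposition}[Arbabjolfaei and Kim {\cite[Th.~1 and Lemma~1]{AK}}]
\label{prop:AK}
Every edge of a unicycle is critical. Moreover, these are exactly the edges whose deletion changes the maximal acyclic induced subgraph (MAIS) outer bound.
\end{proposition}

They also exhibited a critical edge that lies in no unicycle, and showed that this can happen only if the MAIS bound is loose for $G_e$. Further conditions for criticality have since been obtained from generalized lexicographic products \cite{AKlex} and for uniprior problems \cite{Ambadi}.

These results tell us whether an edge matters. We ask how much it can matter, and in particular how much can be lost by deleting an edge that fails the unicycle test.

\begin{definition}
The \emph{value} of an edge $e$ of $G$ is
\[
\rho(G,e) = \min\{\lambda \ge 1 \colon \Cr(G) \subseteq \lambda\, \Cr(G_e)\}.
\]
\end{definition}

\begin{definition}
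The \emph{unicycle length} $\ell(G,e)$ is the length of a shortest unicycle containing $e$, or $\infty$ if there is none.
\end{definition}

Thus $e$ is critical if and only if $\rho(G,e) > 1$. The MAIS bound can be loose by a polynomial factor \cite{BKLlex}, so Proposition~\ref{prop:AK} gives no upper bound on the value. For edges in no unicycle, standard arguments place the worst-case value between $5/4$ and $3/2$, as we recall below. To our knowledge the question has not been studied. It differs from the edge removal problem of network coding \cite{JEH}, which compares the rate loss with the capacity of a deleted link.

We prove the following.
\begin{enumerate}
\item If $\ell = \ell(G,e) \le 4$, then $\rho(G,e) = \ell/(\ell-1)$, whatever the rest of the graph is. Every other edge has value at most $4/3$.
\item The sequence $2, 3/2, 4/3$ does not continue. For each $\ell \ge 5$, including $\ell = \infty$, the supremum of the value over all graphs is $4/3$. Hence an edge that is invisible to the MAIS bound can be worth almost as much as an edge of a four-node unicycle, but never more.
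\item Deleting all edges outside unicycles simultaneously at most squares the linear broadcast rate. There are graphs that asymptotically attain the square, even if nonlinear codes are allowed after the deletion.
\end{enumerate}

Section~\ref{sec:bounds} collects the bounds that we use. Sections~\ref{sec:law}, \ref{sec:tight}, and~\ref{sec:all} establish the three results in order, and the Appendix proves the main lemma behind the second. For a tuple $t$ and $S \subseteq V$, we write $t_S$ for the tuple that agrees with $t$ on $S$ and is zero elsewhere, and $[1:d]$ stands for $\{1,\ldots,d\}$.

\section{Some Bounds on the Broadcast Rate}
\label{sec:bounds}

For nonnegative weights $w = (w_a, a \in V)$, let
\[
\beta(G,w) = \min\{\lambda \ge 0 \colon w \in \lambda\, \Cr(G)\}.
\]
Unit weights give the usual broadcast rate $\beta(G)$. A $(t,r)$ code shows that $\beta(G,t) \le r$. By time sharing, $\Cr(G)$ is convex, so $\beta(G,\cdot)$ is subadditive as well as positively homogeneous. In this notation,
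\begin{equation}
\label{eq:ratio}
\rho(G,e) = \sup_{w \ne 0} \frac{\beta(G_e,w)}{\beta(G,w)}.
\end{equation}

\begin{proposition}[MAIS bound \cite{BBJK,ABKSW}]
\label{prop:mais}
If $S$ induces an acyclic subgraph of $G$, then $\beta(G,w) \ge \sum_{a \in S} w_a$.
\end{proposition}

A \emph{polymatroid} is a nondecreasing submodular set function $h$ with $h(\emptyset) = 0$. We write $h(S \mid T) = h(S \cup T) - h(T)$ and omit the braces around singletons. This quantity is nonincreasing in $T$. For fixed $T$ it is a polymatroid in $S$, and in particular it is subadditive.

\begin{proposition}[Polymatroidal bound \cite{BKLlp,ABKSW}]
\label{prop:poly}
For every $G$ and $w$, there is a polymatroid $h$ on $V$ such that $h(V) \le \beta(G,w)$ and
\[
h(a \mid S) \ge w_a, \quad a \in V,\ S \subseteq B_a.
\]
\end{proposition}

Indeed, let $Y$ be the output of a $(t,r)$ code on independent uniform messages. Then $S \mapsto H(Y \mid X(V \setminus S))$ is a polymatroid bounded by $r$, and it increases by $t_a$ when $a$ is added to a subset of $B_a$. The stated form follows by scaling and taking a subsequential limit.

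We will combine this bound with the following consequence of the chain rule. Averaging arguments of this kind are familiar from correlation rounding \cite{RT}.

\begin{lemma}
\label{lem:avg}
If $h$ is a polymatroid and $S_1, \ldots, S_m \subseteq S$, then
\[
\sum_{c=1}^m h\Bigl(S_c \Bigm| \bigcup_{c' \ne c} S_{c'}\Bigr) \le h(S).
\]
\end{lemma}

\begin{IEEEproof}
The $c$-th term is at most $h(S_c \mid S_1 \cup \cdots \cup S_{c-1})$, and these add up to $h(S_1 \cup \cdots \cup S_m)$.
\end{IEEEproof}

\section{The Value of a Single Edge}
\label{sec:law}

\begin{theorem}
\label{thm:law}
Let $e$ be an edge of any side information graph $G$, and let $\ell = \ell(G,e)$.
\begin{enumerate}
\item If $\ell \in \{2,3,4\}$, then $\rho(G,e) = \ell/(\ell-1)$.
\item If $5 \le \ell \le \infty$, then $\rho(G,e) \le 4/3$.
\end{enumerate}
\end{theorem}

Write $e = (i \to j)$ and set
\[
D = A_i \setminus A_j, \qquad W = D \cup \{i\}.
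\]
The edge is useless when message $i$ is absent. By the degradedness argument of \cite[Prop.~2]{AK}, it is also useless when the messages in $D$ are absent. Running a code once in each of these two ways serves the receivers in $W$ once and all others twice. The next lemma shows that, unless $e$ is in a short unicycle, the missing round for $W$ is cheap.

\begin{lemma}
\label{lem:cheap}
If $\ell(G,e) \ge 4$ and $G$ has a $(t,r)$ code, then $\beta(G_e,t_W) \le r - t_j$.
\end{lemma}

\begin{IEEEproof}
Since $e$ is not bidirectional, $j \notin A_i$ and hence $j \notin W$. Let $\tau = \sum_{a \in W} t_a$, and fix all messages outside $W \cup \{j\}$ to zero. Some codeword is then shared by a set $I$ of at least $2^{\tau + t_j - r}$ values of $x(W \cup \{j\})$. On $I$, each coordinate $x_a$ is a function of the coordinates in $A_a \cap (W \cup \{j\})$.

Since $A_j \cap W = \{i\}$, the coordinate $x_j$ is a function of $x_i$ on $I$. Dropping it maps $I$ injectively onto a set $J \subseteq \{0,1\}^\tau$ of density at least $2^{-(r-t_j)}$.

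Suppose that $a \in W$ and $j \in A_a$. Then $a \in D$, so the edges $i \to j \to a \to i$ are present, while $j \to i$ and $a \to j$ are absent. Since these three vertices do not form a unicycle, $i \in A_a$. Receiver $a$ can therefore compute $x_j$ from $x_i$. It follows that, on $J$, every coordinate $x_a$ is a function of $x(A_a \cap W)$.

We turn $J$ into a code by covering with translates, as in \cite{AHLSW}. For $m \ge 1$, every translate of the Cartesian power $J^m$ in $\F_2^{m\tau}$ has the decoding property just established. Choose $(m\tau+2)\,2^{m(r-t_j)}$ translates independently and uniformly. A given point is missed with probability at most $\exp(-m\tau-2) < 2^{-m\tau}$, so some choice covers $\F_2^{m\tau}$. The server names a translate that contains the message tuple. This is a code with message lengths $m t_W$ and with
\[
m(r-t_j) + \lceil \log_2 (m\tau+2) \rceil
\]
transmitted bits. It does not use $e$, because message $j$ is empty. Dividing by $m$ and letting $m \to \infty$ proves the lemma.
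\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:law}]
The lower bound is the argument of \cite{AK}. If $w$ is the indicator of a unicycle of length $\ell$ through $e$, then the cycle code gives $\beta(G,w) \le \ell-1$, while $\beta(G_e,w) \ge \ell$ by Proposition~\ref{prop:mais}.

For the upper bound, fix a $(t,r)$ code for $G$. Since $\Cr(G_e)$ is closed and downward closed, it suffices to bound $\beta(G_e,t)/r$. Fixing $x_i$ or $x_j$ to zero makes $e$ unnecessary, so
\begin{equation}
\label{eq:drop}
\beta(G_e,t_{V \setminus \{i\}}) \le r, \qquad \beta(G_e,t_{V \setminus \{j\}}) \le r.
\end{equation}
Sending the omitted message uncoded gives
\begin{equation}
\label{eq:first}
\beta(G_e,t) \le r + \min\{t_i,t_j\}.
\end{equation}
As $t_j \le r$, this settles $\ell = 2$. If $\ell \ge 3$, then $\{i,j\}$ is acyclic and $t_i + t_j \le r$, which settles $\ell = 3$.

Now let $\ell \ge 4$. If $x(D)$ is fixed to zero, then receiver $j$ knows all of $x(A_i)$ in $G_e$. It can run the decoder of receiver $i$ and then its own. Hence
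\begin{equation}
\label{eq:dropD}
\beta(G_e,t_{V \setminus D}) \le r.
\end{equation}
Since $2t = t_{V \setminus \{i\}} + t_{V \setminus D} + t_W$, it follows from \eqref{eq:drop}, \eqref{eq:dropD}, and Lemma~\ref{lem:cheap} that
\begin{equation}
\label{eq:second}
2\beta(G_e,t) \le 3r - t_j.
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} yields $3\beta(G_e,t) \le 4r$.
\end{IEEEproof}

We obtain a converse to the unicycle condition that assumes nothing about the tightness of any bound.

\begin{corollary}
\label{cor:converse}
There is a tuple $R \in \Cr(G)$ with $\frac34 R \notin \Cr(G_e)$ if and only if $e$ belongs to a unicycle of length two or three. In particular, deleting any other edge retains at least three quarters of the symmetric capacity $1/\beta(G)$.
\end{corollary}

\section{A Matching Construction}
\label{sec:tight}

We first recall what the usual alignment argument \cite{BKLlp,Jafar} gives for an edge in no unicycle. Take five receivers with
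\begin{gather*}
B_1 = \{2\}, \quad B_2 = \{3\}, \quad B_3 = \emptyset,\\
B_4 = \{1\}, \quad B_5 = \{3,4\},
\end{gather*}
and let $e = (1 \to 2)$. The unidirectional edges include $e$ and form no cycle, so $\ell(G,e) = \infty$. The two bits $x_1+x_3+x_4+x_5$ and $x_2+x_3+x_4$ form a code for $G$. For $G_e$ with unit weights, Proposition~\ref{prop:poly} gives
\begin{align*}
2h(V) &\ge 2 + h(\{1,3\}) + h(\{3,4\})\\
&\ge 2 + h(\{1,3,4\}) + h(3) \ge 5.
\end{align*}
Thus $\rho(G,e) \ge 5/4$, which is also what the MAIS bound gives for a unicycle of length five. The true worst case is larger.

\begin{theorem}
\label{thm:tight}
For every $\ell \in \{5,6,\ldots\} \cup \{\infty\}$ and every $\epsilon > 0$, there are a graph $G$ and an edge $e$ with $\ell(G,e) = \ell$ and $\rho(G,e) > 4/3 - \epsilon$.
\end{theorem}

We imitate a four-node unicycle $i \to j \to P \to Q \to i$ in which $P$ and $Q$ are large sets of short messages. All edges between $P$ and $Q$ will be bidirectional, so that no unicycle passes through $i \to j$. The difficulty is to make these edges almost useless on their own.

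Fix an integer $k \ge 5$ and let $d = k^4$. Let $P$ and $Q$ be disjoint copies of
\[
\{(u,v) \in \F_2^d \times \F_2^d \colon u \cdot v = 1\},
\]
and write $(u_a,v_a)$ for the pair that labels $a \in P \cup Q$. The graph $G$ has vertex set $P \cup Q \cup \{i,j\}$ and the following edges.
\begin{enumerate}
\item For distinct $a,b$ that are both in $P$ or both in $Q$, the edge $b \to a$ is present if and only if $u_a \cdot v_b = 1$.
\item For $p \in P$ and $q \in Q$, both $p \to q$ and $q \to p$ are present if $u_q \cdot v_p = 1$, and neither is present otherwise.
\item The remaining edges are $e = (i \to j)$, $j \to p$ for all $p \in P$, and $q \to i$ for all $q \in Q$.
\end{enumerate}
Each of $P$ and $Q$ induces the directed version of the universal graph for minrank $d$ \cite{Peeters,CH}. Let $w_i = w_j = d$ and $w_a = 1$ for $a \in P \cup Q$.

The key fact is that some subset of $Q$ with very few distinct vectors $u_q$ must occupy almost $d$ dimensions, although its own broadcast rate is small.

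\begin{lemma}
\label{lem:spread}
Let $g$ be a polymatroid on $Q$ such that $g(Q) \le 2d$ and $g(q \mid S) \ge 1$ for all $q \in Q$ and $S \subseteq B_q \cap Q$. Then there is a set $K \subseteq Q$ with
\[
|\{u_q \colon q \in K\}| \le d/k, \qquad g(K) \ge (1-4/k)\,d.
\]
\end{lemma}

The lemma is proved in the Appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tight}]
\emph{Unicycle length.} A cycle through $e$ enters $P$ after $j$ and reaches $i$ from $Q$. It therefore has length at least four and uses an edge from $P$ to $Q$. The reverse of that edge is also present, so the cycle is not induced. Hence $\ell(G,e) = \infty$.

\emph{A code for $G$.} Let $x_i,x_j \in \F_2^d$ and $x_a \in \F_2$ for $a \in P \cup Q$. Put
\[
\sigma_P = \sum_{p \in P} x_p v_p, \qquad \sigma_Q = \sum_{q \in Q} x_q v_q,
\]
and broadcast the three vectors
\[
x_i + x_j, \qquad x_i + \sigma_Q, \qquad \sigma_P + \sigma_Q.
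\]
Receiver $j$ decodes from the first, and receiver $i$ from the second. Receiver $q \in Q$ computes $u_q \cdot (\sigma_P + \sigma_Q)$, which is $x_q$ plus messages that it knows. Receiver $p \in P$ adds $x_j$ to the sum of all three vectors to obtain $\sigma_P$, and $u_p \cdot \sigma_P$ is $x_p$ plus messages that it knows. Thus
\begin{equation}
\label{eq:code}
\beta(G,w) \le 3d.
\end{equation}

\emph{A bound for $G_e$.} Let $h$ be given by Proposition~\ref{prop:poly} for $G_e$ and $w$, and define $g(S) = h(S \mid i)$ for $S \subseteq P \cup Q$. No receiver $a \in P \cup Q$ knows $x_i$, so
\begin{equation}
\label{eq:g}
g(a \mid S) \ge 1, \quad S \subseteq B_a \cap (P \cup Q).
\end{equation}
Also, $h(i) \ge d$, and receiver $j$ has no side information in $G_e$. By the chain rule,
\begin{equation}
\label{eq:split}
\beta(G_e,w) \ge d + g(P \cup Q) + d.
\end{equation}

We claim that $g(P \cup Q) \ge (2-5/k)\,d$. This is clear if $g(Q) > 2d$. Otherwise, take $K$ from Lemma~\ref{lem:spread} and let $d' = d - d/k$. There are linearly independent vectors $v^{(1)},\ldots,v^{(d')}$ orthogonal to all $u_q$, $q \in K$. Choose $u^{(1)},\ldots,u^{(d')}$ such that $u^{(c)} \cdot v^{(c')} = 1$ exactly when $c = c'$. The $d'$ vertices $(u^{(c)},v^{(c)})$ of $P$ have no edges among themselves by rule 1, and no edges to or from $K$ by rule 2. Adding them to $K$ one at a time and using \eqref{eq:g}, we get
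\[
g(P \cup Q) \ge g(K) + d' \ge (2-5/k)\,d,
\]
as claimed. By \eqref{eq:ratio}, \eqref{eq:code}, and \eqref{eq:split},
\[
\rho(G,e) \ge \frac43 - \frac{5}{3k}.
\]
Taking $k$ large proves the theorem for $\ell = \infty$.

\emph{Finite $\ell$.} Add a directed path from $j$ to $i$ through $\ell-2$ new vertices of weight zero. Together with $e$ it forms a unicycle of length $\ell$, and this is the only unicycle through $e$. The proofs of \eqref{eq:code}, \eqref{eq:split}, and the claim are unchanged.
\end{IEEEproof}

\begin{remark}
Messages $i$ and $j$ are much longer than the others. Theorem~\ref{thm:tight} thus concerns the capacity region. We do not claim that $4/3$ is optimal for edges outside unicycles if only the symmetric capacity is considered.
\end{remark}

\section{Deleting All Edges Outside Unicycles}
\label{sec:all}

Let $\Gu$ be obtained from $G$ by deleting every edge that belongs to no unicycle. A shortest cycle in any induced subgraph is a unicycle, so $G$ and $\Gu$ have the same MAIS bound. We now compare their broadcast rates.

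For a finite field $\F$, let $\beta_\F(G)$ be the infimum of $r/t$ over all linear codes that map messages in $\F^t$ to a codeword in $\F^r$. Then $\beta(G) \le \beta_\F(G)$. We need the following matrices.

\begin{proposition}[Friesen, Hamed, Lee, and Theis {\cite[Lemmas 4.2--4.4]{FHLT}}]
\label{prop:fool}
Let $p$ be prime, $s \ge 1$, $r = p^s+1$, and $N = r^2-r+1$. There is an $N \times N$ matrix $M$ over $\F_p$ of rank at most $r$ with nonzero diagonal entries and with $M_{cc'} M_{c'c} = 0$ for all $c \ne c'$.
\end{proposition}

\begin{theorem}
\label{thm:all}
Let $\F$ be a finite field of characteristic $p$.
\begin{enumerate}
\item Every graph $G$ satisfies $\beta_\F(\Gu) \le \beta_\F(G)^2$.
\item For every $r = p^s+1$ with $s \ge 1$ and every $\epsilon > 0$, there is a graph $G$ with $\beta_\F(G) \le r$ and $\beta(\Gu) \ge r^2-r+1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
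\emph{Part 1.} We use a block form of the product argument in \cite{DHS}. Consider a linear code $\sum_a \Phi_a x_a$ for $G$ with $\Phi_a \in \F^{r \times t}$. Since receiver $a$ can decode, $\Phi_a$ is injective and its image meets the sum of the images of $\Phi_b$, $b \in B_a$, only in zero. Hence there is $\Psi_a \in \F^{t \times r}$ with $\Psi_a \Phi_a = I$ and $\Psi_a \Phi_b = 0$ for $b \in B_a$. Let $\Phi'_a = \Phi_a \otimes \Psi_a^T$ and $\Psi'_a = \Psi_a \otimes \Phi_a^T$. Then
\[
\Psi'_a \Phi'_b = (\Psi_a \Phi_b) \otimes (\Psi_b \Phi_a)^T.
\]
This is the identity for $a = b$. For $a \ne b$ it vanishes unless $a$ and $b$ form a bidirectional pair. Such pairs survive in $\Gu$, so the matrices $\Phi'_a$ define a code for $\Gu$ with ratio $r^2/t^2$.

\emph{Part 2.} Take $M$ and $N$ from Proposition~\ref{prop:fool}, and fix an integer $m \ge \max\{2,N^2/\epsilon\}$. We build undirected graphs in the manner of Zykov \cite{Zykov}. Let $H_1$ be a single vertex of level $1$. To form $H_{c+1}$, take $m$ disjoint copies of $H_c$, and for each independent set $S$ of their union add a vertex of level $c+1$ adjacent exactly to $S$. Then $H = H_N$ is triangle-free, and adjacent vertices have different levels. Denote the level of $a$ by $c(a)$.

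Start from the complete directed graph on the vertex set $V$ of $H$. For each edge of $H$, name its ends $a$ and $b$ so that $M_{c(a)c(b)} = 0$, and delete the single edge $b \to a$. Call the result $G$.

The vector $(\sum_b M_{c\,c(b)} x_b,\ c \in [1:N])$ lies in the column space of $M$, so it can be sent linearly in $r$ symbols. Its entry $c(a)$ is a nonzero multiple of $x_a$ plus a combination of messages known to receiver $a$. Thus $\beta_\F(G) \le r$.

Any two vertices of $G$ are joined by an edge, so no unicycle has length four or more. One of length three would be a triangle of $H$. Hence $\Gu$ consists of the bidirectional edges, and in $\Gu$ the set $B_a$ is the neighborhood of $a$ in $H$.

Let $h$ be given by Proposition~\ref{prop:poly} for $\Gu$ with unit weights, so that $h(V) \le \beta(\Gu)$. We may assume that $h(V) \le N$. We show by induction that each copy of $H_c$ in the construction contains an independent set $T$ with
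\[
h(T) \ge c - (c-1)N/m.
\]
This is clear for $c=1$. In a copy of $H_{c+1}$, choose such sets $T_1,\ldots,T_m$ in its $m$ copies of $H_c$. By Lemma~\ref{lem:avg}, we may renumber them so that $h(T_1 \mid S) \le N/m$, where $S = T_2 \cup \cdots \cup T_m$. Let $a$ be the vertex added for $S$. Then $T_1 \cup \{a\}$ is independent, and
\begin{align*}
h(a \mid T_1) &\ge h(a \mid S \cup T_1)\\
&\ge h(a \mid S) - h(T_1 \mid S) \ge 1 - N/m.
\end{align*}
This completes the induction. For $c = N$, we obtain $\beta(\Gu) \ge N - \epsilon$.
\end{IEEEproof}

\begin{remark}
Part 2 shows that neither the exponent nor the leading constant in part 1 can be improved. Its lower bound holds for all codes, whereas part 1 requires a linear code for $G$.
\end{remark}

\appendix[Proof of Lemma~\ref{lem:spread}]

For $s \in S \subseteq [1:d]$, let $q(s,S) \in Q$ be the vertex whose vector $u$ is the indicator of $S$ and whose vector $v$ is the $s$-th unit vector. Let $Q_s = \{q(s,S) \colon S \ni s\}$. By rule 1,
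\begin{equation}
\label{eq:class}
Q_{s'} \subseteq B_{q(s,S)} \quad \text{whenever } s' \notin S.
\end{equation}
We first condition on a few of the classes $Q_s$, so that all others become small. We then show that a few samples from each class nearly determine a large set of mutually interfering messages.

\emph{Step 1: Conditioning.} Select a set $Z$ of $k^3$ indices one at a time, each time taking a new index $s$ that maximizes the value of $g$ on $Q_s$ conditioned on the classes already selected. Put
\[
Q_Z = \bigcup_{s \in Z} Q_s, \qquad f(\cdot) = g(\cdot \mid Q_Z),
\]
and $L = [1:d] \setminus Z$. Then $f$ is a polymatroid, $f \le g$, and $|L| = (1-1/k)\,d$. For $s \in L$, submodularity and the greedy choice show that $f(Q_s)$ is at most each of the $k^3$ selected increments. These add up to $g(Q_Z) \le 2k^4$. Hence
\begin{equation}
\label{eq:small}
f(Q_s) \le 2k, \quad s \in L.
\end{equation}

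\emph{Step 2: The set $K$.} Let $m = k^2$. Draw $m$ independent colorings of $L$, each of which assigns to every element one of $k$ colors, independently and uniformly. Let $S_c(s)$ be the color class of $s$ in the $c$-th coloring, and define
\[
K = \{q(s,S_c(s)) \colon s \in L,\ c \in [1:m]\}.
\]
There are at most $mk = d/k$ color classes in all. So, for every outcome, $u_q$ takes at most $d/k$ values on $K$.

\emph{Step 3: A comparison set.} Independently of the colorings, let $S_0$ contain each element of $L$ independently with probability $1/k$, and define
\[
T = \{q(s,S_0 \cup \{s\}) \colon s \in L \setminus S_0\}.
\]
By \eqref{eq:class}, a receiver in $T$ knows no message of $T \cup Q_Z$. The hypothesis on $g$ and the chain rule give $f(T) \ge |T|$. Therefore
\begin{equation}
\label{eq:compare}
\begin{split}
g(K) \ge f(K) &\ge f(T) - f(T \mid K)\\
&\ge \sum_{q \in T} \bigl(1 - f(q \mid K)\bigr).
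\end{split}
\end{equation}

\emph{Step 4: Averaging.} Fix $s \in L$ and condition on $s \notin S_0$. The $m+1$ sets
\[
S_0 \cup \{s\},\ S_1(s),\ \ldots,\ S_m(s)
\]
are independent and identically distributed, since each contains $s$ and contains every other element of $L$ independently with probability $1/k$. The corresponding vertices $q_0,q_1,\ldots,q_m$ are thus independent and identically distributed in $Q_s$. Apply Lemma~\ref{lem:avg} to $f$ and these $m+1$ singletons. All terms have the same conditional expectation, and $q_1,\ldots,q_m \in K$. With \eqref{eq:small}, this gives
\[
\E\bigl[f(q_0 \mid K) \bigm| s \notin S_0\bigr] \le \frac{f(Q_s)}{m+1} \le \frac{2}{k}.
\]
Taking expectations in \eqref{eq:compare}, we conclude that
\begin{align*}
\E[g(K)] &\ge |L|\,(1-1/k)(1-2/k)\\
&= (1-1/k)^2 (1-2/k)\,d \ge (1-4/k)\,d.
\end{align*}
Some outcome of the colorings attains this bound, which proves the lemma.

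\end{document}
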